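# A Sharp Leakage Bound for $\ell_1$ Spectral Estimation Without Frequency Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound where $\ell_1$ regularization can place spectral lines when the true frequencies $\lambda_j$ and complex amplitudes $x_j$ are arbitrary. Consider the gridless $\ell_1$-penalized estimate from $N$ samples, with penalty $\tau$ at least twice the largest correlation between the noise and a unit-norm sinusoid. We prove that every estimated frequency $\theta$ satisfies
$$\sum_j \frac{\max\{1,\sqrt{|x_j|/\tau}\}}{N|\theta-\lambda_j|}\ge c,$$
where $c>0$ is an absolute constant. Elsewhere the estimate is exactly zero. The resulting localization radius is attained up to a constant, by signals with arbitrarily many lines.

Suppose further that $N$ and the ratio of penalty to noise correlation exceed absolute constants. Then a true line at which the corresponding sum over the other lines is small is recovered with transportation error $O(\tau)$, even if those other lines are unresolvable.

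**Index Terms**—Spectral estimation, sparse recovery, spectral leakage, support localization, coherent dictionaries.

## I. INTRODUCTION

Suppose that $N$ consecutive samples of $L\ge1$ sinusoids are observed in noise:
$$y=\sum_{j=1}^L x_ja(\lambda_j)+w,\qquad a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T. \tag{1}$$
The frequencies $\Lambda=\{\lambda_j\}$ are distinct and the amplitudes $x_j$ are nonzero complex numbers.

Karlsson and Ning [1] asked what $\ell_1$ regularization guarantees for this problem, and why it appears to outperform the periodogram. They bounded its error in a transportation distance when all lines are well separated. Later localization guarantees for complex amplitudes also have global hypotheses, which a single close pair anywhere in the spectrum can violate. This leaves a basic question. When some lines cannot be resolved, how far does the damage spread?

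We give three results.

1. If the penalty dominates the noise, the correlation of the error with $a(\theta)$ is bounded at every $\theta$ by an explicit *leakage function*. The estimate has no line where this function is small (Theorem 5).
2. With a larger penalty-to-noise ratio and $N$ large enough, a line that receives little leakage from the others is recovered with the same order of transportation error as a lone line (Theorem 6).
3. The localization radius in the first result is sharp up to a constant (Theorem 7).

None of these results assumes a minimum separation in $\Lambda$, positivity, or a bounded dynamic range.

Section II reviews known guarantees. Section III shows how spurious lines arise, and Section IV defines the leakage function. Section V gives the worst case bounds, and Section VI applies them to white noise. Most proofs are in the Appendix.

Throughout, $c,C$ denote positive absolute constants that may change between occurrences, and $|\theta-\theta'|$ is the distance modulo $2\pi$. We regard $x$ as a summable function of frequency and write $Ax=\sum_\theta x(\theta)a(\theta)$. We put
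$$d=N-1,\qquad z_j=e^{i\lambda_j},\qquad \|w\|_*=\max_\theta|a(\theta)^*w|.$$
Let $\mathcal P$ be the space of polynomials of degree at most $d$, with the maximum norm $\|\cdot\|$ on the unit circle. For $F\in\mathcal P$, let $F^\sharp\in\mathcal P$ be given by $F^\sharp=z^d\overline F$ on the circle. Integrals and convolutions use normalized measure on the circle. A sum such as $\sum hF$ means $\sum_\theta h(\theta)F(e^{i\theta})$.

## II. $\ell_1$ REGULARIZATION AND KNOWN GUARANTEES

We study any solution of the gridless problem
$$\hat x\in\arg\min_{x'}\ \tfrac12\|y-Ax'\|_2^2+\tau\|x'\|_1,\qquad \tau>0, \tag{2}$$
where $x'$ ranges over summable functions of frequency. Solutions exist by Carathéodory's theorem. The method is also called atomic norm soft thresholding or the Beurling Lasso.

The bound in [1] contains a term $\mu_\Lambda\|x\|_1$, where the coherence $\mu_\Lambda$ is small only if all lines are separated. Under a minimum separation of order $1/N$, Candès and Fernandez-Granda proved exact recovery and stability [2], [3]. Localization bounds followed in [4], [5].

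The closest result to ours is that of Tang, Bhaskar and Recht [5]. For separation above $8\pi/N$ and white noise, they bound both the mass far from $\Lambda$ and each amplitude error by $O(L\tau)$. They also report that distant spurious lines are rarely observed, and suggest that their bound is conservative.

Spurious lines have been excluded under further hypotheses. Duval and Peyré [6] assume a nondegenerate dual certificate and sufficiently small noise and penalty. Li and Tang [7] assume separation and comparable amplitudes. Clustered positive amplitudes are treated in [8].

For arbitrary complex amplitudes and frequencies, the basic guarantee for (2) is $\|A(\hat x-x)\|_2^2=O(\tau\|x\|_1)$ when $\tau\ge\|w\|_*$ [9]. It does not exclude a line at any frequency. Benedetto and Li [10] describe the structure of noiseless minimizers. Other algorithms can denoise or learn unseparated lines [11], [12], but those results do not concern (2).

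## III. MOTIVATING EXAMPLE

A narrow cluster can have the same samples as a positive spectrum that is spread around the whole circle. The following computation is a variant of the Riesz interpolation formula.

Let $1\le n\le d/4$ and $u>0$. Put $t_j=2\pi j/d$ and $\vartheta_m=(2m-1)\pi/d$. Start with the $2n$ lines $x(\pm\vartheta_m)=\pm iu$, $1\le m\le n$. Their first and last samples are both zero. A Fourier transform of length $d$ therefore writes their samples as $\sum_{j \bmod d}\nu_ja(t_j)$, where
$$\nu_j=-\frac ud\sum_{m=1}^n\Big(\cot\frac{\vartheta_m+t_j}2+\cot\frac{\vartheta_m-t_j}2\Big).$$

For $n\le|j|\le d/2$, each bracket is negative, so $\nu_j>0$. For $|j|<n$, cancelling opposite cotangents gives
$$\nu_j\ge-\frac{2u}\pi\sum_{l=|j|+1}^{2n}\frac1{l-1/2}\ge-C_1u\log\frac{4n}{|j|+1}$$
with an absolute constant $C_1\ge1$. Now add the lines $x(t_j)=C_1u\log(4n/(|j|+1))$ for $|j|<n$. The resulting $x$ has $4n-1$ lines, all within $2\pi n/d$ of zero. Moreover, there is $x^\circ\ge0$ with
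$$Ax^\circ=Ax,\qquad \|x^\circ\|_1=\sum_\theta x(\theta)=:m_0\le Cun. \tag{3}$$

For $|j|\ge2n$, the weights $\nu_j$ are of order $un^2/j^2$. This suggests that (2) retains them out to $|j|\approx n\sqrt{u/\tau}$. Theorem 7 confirms this distance, and Theorem 5 shows that no signal does essentially worse.

## IV. LEAKAGE AND TRANSPORTATION DISTANCE

**Definition 1:** The *width* of line $j$ is $b_j=\max\{1,\sqrt{|x_j|/\tau}\}$, and $B=\sum_jb_j$. The *leakage function*, and the leakage received by line $j$, are
$$\Gamma(\theta)=\sum_{i}\frac{b_i}{N|\theta-\lambda_i|},\qquad \Gamma_j=\sum_{i\ne j}\frac{b_i}{N|\lambda_j-\lambda_i|}.$$

For comparison, the sidelobes of $|a(\theta)^*Ax|/\tau$ caused by one strong line have height of order $b_j^2/(N|\theta-\lambda_j|)$. An untapered periodogram thresholded at $\tau$ thus has false alarms out to distance of order $b_j^2/N$, when this is below one. The leakage function contains $b_j$ in place of $b_j^2$.

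The distance $\tilde T$ of [1] charges $1-|a(\theta)^*a(\theta')|$ for moving a unit of mass, and one for creating or deleting it. We need only the following consequence. With $\omega(\theta)=\min\{1,N^2|\theta|^2\}$, a nonnegative spectrum $\nu$ satisfies
$$\tilde T(\nu,\text{mass }m\text{ at }\lambda)\le\sum_\theta\omega(\theta-\lambda)\nu(\theta)+\big|\|\nu\|_1-m\big|. \tag{4}$$

## V. WORST CASE BOUNDS

Put $h=x-\hat x$, and define $Q,U,V\in\mathcal P$ by
$$Q(e^{i\theta})=\tau^{-1}(y-A\hat x)^*a(\theta),\qquad U(e^{i\theta})=\tau^{-1}w^*a(\theta),\qquad V=Q-U.$$
Optimality in (2) gives $\|Q\|\le1$ and $\hat x(\theta)Q(e^{i\theta})=|\hat x(\theta)|$. Parseval's identity gives
$$\sum hF=\tau N\int F\overline V\qquad(F\in\mathcal P). \tag{5}$$

### A. Bounding the leakage

Assume for now that $d\ge1440$, and let $r=1-720/d$. For real $\gamma$, define
$$S(z)=i\gamma+(1-r)\sum_jb_j\frac{z_j+z}{z_j-z},\qquad \Phi=\frac1{1+S}.$$
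This is the classical construction of a peak function; see [13]. Put $\varphi(z)=\Phi(rz)$, $\psi=1-\varphi$ and $\rho=\operatorname{Re}\varphi$. Since $\operatorname{Re}S\ge0$ in the disc, and $\operatorname{Re}S(rz_j)\ge b_j$,
$$|\varphi|^2\le\rho,\qquad|\psi|^2\le1-\rho,\qquad|\varphi(z_j)|\le1/b_j. \tag{6}$$

The first lemma joins two bounded polynomials without increasing the degree or exceeding the bound. It replaces the interpolating certificates of [2], which need separation.

**Lemma 2:** There is a linear map $(R_0,R_1)\mapsto P$ from $\mathcal P\times\mathcal P$ to $\mathcal P$ with the following property. If $\|R_0\|,\|R_1\|\le1$, then on the circle
$$|P|\le1-(1-\|R_1\|)\rho,\qquad|P-R_0|\le6|\varphi|,\qquad|P-R_1|\le6|\psi|.$$

*Proof:* See the Appendix. ∎

For $|\zeta|\le r$, let $W_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$ be the Poisson kernel. Whenever $\zeta$ is given, choose $\gamma$ so that $S(r\zeta)$ is real. Set
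$$\delta(\zeta)=S(r\zeta)=(1-r)\sum_jb_jW_{r\zeta}(z_j),\qquad\mu(\zeta)=|V(\zeta)|+|V^\sharp(\zeta)|.$$
We have $1-\rho(\zeta)=\delta/(1+\delta)$, $W_\zeta\le4W_{r\zeta}$ and $|x_j|\le\tau b_j^2$. Hence
$$\int W_\zeta(1-\rho)\le\delta(\zeta),\qquad\sum_jW_\zeta(z_j)\frac{|x_j|}{b_j}\le\tau N\delta(\zeta). \tag{7}$$

The next lemma controls the error near $\zeta/|\zeta|$ at scale $1-|\zeta|$, up to a two-parameter term. Its integral is modelled on Garsia's norm [13].

**Lemma 3 (Main Lemma):** Let $\|w\|_*\le\tau/2$.

a) $\int|V|^2\le C\delta(0)\le CB/N$.

b) If $|\zeta|\le r$, $\delta(\zeta)\le c$ and $\mu(\zeta)\le1/8$, then there is $H=\alpha+\beta z^d$ such that
$$\frac1{\tau N}\sum|h|W_\zeta\rho+\int W_\zeta|V-H|^2\le C\delta(\zeta). \tag{8}$$

*Proof:* See the Appendix. ∎

To pass between scales, we smooth $V$. Let $d_0=\lfloor d/2\rfloor$ and $m_1=\lfloor d_0/3\rfloor$, and put
$$J(\theta)=\Big(\frac{\sin(m_1\theta/2)}{m_1\sin(\theta/2)}\Big)^6,\qquad K=\frac J{\int J},\qquad Y_1=K*V,\qquad Y_2=K*V^\sharp.$$

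**Lemma 4:** Under the hypotheses of Lemma 3b), we have $(1-|\zeta|)|Y_i'(\zeta)|\le C\delta(\zeta)$ for $i=1,2$. If $\zeta=0$, then also $|Y_i(0)|\le C\delta(0)$. Moreover,
$$\mu(\zeta)+|\alpha|+|\beta|\le C\big(|Y_1(\zeta)|+|Y_2(\zeta)|+\sqrt{\delta(\zeta)}\big). \tag{9}$$

*Proof:* See the Appendix. ∎

The derivative bound is linear in $\delta$, so it can be summed over all scales, as in Campanato's iteration. This gives the main result.

**Theorem 5:** Let $N\ge2$, let $x$ be any finite line spectrum, and let $\|w\|_*\le\tau/2$. Every solution of (2) satisfies
$$|a(\theta)^*A(\hat x-x)|\le C\tau\,\Gamma(\theta)\qquad\text{for all }\theta. \tag{10}$$
Every $\theta$ with $\hat x(\theta)\ne0$ satisfies $\Gamma(\theta)\ge c$. In particular, it lies within $CB/N$ of $\Lambda$.

*Proof:* Fix $\theta$, and write $z_0=e^{i\theta}$, $\Gamma=\Gamma(\theta)$ and $\Delta_j=|\theta-\lambda_j|$. Inequality (10) says that $|V(z_0)|\le C\Gamma$. Since $\|V\|\le3/2$, we may assume that $\Gamma$ is below a small absolute constant. This forces $d\ge1440$, because $\Gamma\ge1/(\pi N)$.

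For $0\le t\le r$,
$$\delta(tz_0)\le\frac CN\sum_j\frac{b_j(1-t)}{(\Delta_j+1-t)^2}.$$
Using $b_j\ge1$ for the last inequality, we obtain
$$\delta(tz_0)\le C\Gamma,\qquad\int_0^r\frac{\delta(tz_0)}{1-t}\,dt\le C\Gamma,\qquad\delta(rz_0)\le C\Gamma^2. \tag{11}$$

Lemma 3a) gives $\mu(0)\le C\sqrt\Gamma<1/8$. Let $t^*\le r$ be maximal such that $\mu(tz_0)\le1/8$ on $[0,t^*]$. Integrating the derivative bound of Lemma 4 gives $|Y_i(t^*z_0)|\le C\Gamma$. By (9), $\mu(t^*z_0)\le C\sqrt\Gamma<1/8$. Continuity therefore forces $t^*=r$.

At $\zeta=rz_0$, inequalities (8), (9) and (11) give
$$|\alpha|+|\beta|\le C\Gamma,\qquad\int W_\zeta|V-H|^2\le C\Gamma^2.$$
The de la Vallée Poussin kernel of order $N$, centred at $z_0$, reproduces $\mathcal P$ and is bounded in modulus by $CW_\zeta$. Thus $|(V-H)(z_0)|\le C\Gamma$, which proves (10).

Finally, $\hat x(\theta)\neq0$ implies $|Q(z_0)|=1$, and hence $|V(z_0)|\ge1/2$. The radius follows from $\Gamma(\theta)\le B/(N\operatorname{dist}(\theta,\Lambda))$. ∎

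### B. Recovering a line in the presence of clusters

Karlsson and Ning begin with a transportation bound for a single sinusoid [1, Sec. III]. A bound of that form holds locally, whatever happens in the rest of the spectrum.

**Theorem 6:** There are absolute constants $c,C,N_0$ with the following property. Let $N\ge N_0$ and $\|w\|_*\le c\tau$, and let line $j$ satisfy $\Gamma_j\le c$. Put
$$s=\min\{1,1/(2N\Gamma_j)\},\qquad I=\{\theta:|\theta-\lambda_j|\le s\}.$$
Then every solution of (2) satisfies
$$\sum_{\theta\in I}\omega(\theta-\lambda_j)|\hat x(\theta)|+\Big|x_j-\sum_{\theta\in I}\hat x(\theta)\Big|+\Big||x_j|-\sum_{\theta\in I}|\hat x(\theta)|\Big|\le C\tau.$$

*Proof:* See the Appendix. ∎

By (4), the magnitude of the estimate on $I$ is within transportation distance $C\tau$ of the true line. The constant depends neither on $L$ nor on the amplitudes.

### C. Sharpness

**Theorem 7:** There are absolute constants $c,C$ with the following property. Let $n\ge1$, $b\ge C$ and $nb\le cN$. Let $x$ be the spectrum of Section III with $u=\tau b^2$. Then $cnb\le B\le Cnb$. For every $w$ with $\|w\|_*\le\tau/2$, every solution of (2) has a line at distance at least $cB/N$ from $\Lambda$.

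*Proof:* See the Appendix. ∎

At this spurious line, $\Gamma\le C$. Thus both (10) and the radius in Theorem 5 are attained up to constants, including their dependence on the number of lines.

## VI. BOUNDS WITH A CONFIDENCE LEVEL

Let $w$ be circular complex Gaussian with covariance $\sigma^2I/N$. This corresponds to noise variance $\sigma^2$ per sample before the normalization in (1).

**Corollary 8:** Let $N\ge N_0$ and $\tau=C_0\sigma\sqrt{(\log N)/N}$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-7N^{-3}$, Theorem 5 holds, and so does Theorem 6 for every line with $\Gamma_j\le c$. In particular, every estimated line is within
$$C\Big(\frac LN+\frac{\sum_j\sqrt{|x_j|/\sigma}}{N^{3/4}(\log N)^{1/4}}\Big)$$
of a true frequency.

*Proof:* By Bernstein's inequality, $\|w\|_*$ is at most twice the maximum of $|a(\theta)^*w|$ over $7N$ equispaced points. Each of these values exceeds $2\sigma\sqrt{(\log N)/N}$ with probability $N^{-4}$. Apply a union bound. ∎

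For fixed $L$, amplitudes and $\sigma$, the radius is $O(N^{-3/4}(\log N)^{-1/4})$, uniformly over the frequencies. Theorem 7 with $n=1$ shows that, for this penalty, three lines can attain this order.

**Remark 9:** Suppose that the amplitudes are fixed and the frequencies are independent and uniform. The expectation of each term of $\Gamma_j$, truncated at one, is at most $Cb_i(\log N)/N$. Hence $\Gamma_j\le c$ with probability at least $1-CB(\log N)/N$. For bounded $|x_i|/\tau$, Theorem 6 therefore covers all but a vanishing fraction of $L=o(N/\log N)$ lines. In contrast, a minimum separation of order $1/N$ fails with probability tending to one once $L/\sqrt N\to\infty$.

**Remark 10:** A minimizer of $\|x'\|_1$ subject to $\|y-Ax'\|_2\le\epsilon$, with $0<\epsilon<\|y\|_2$, solves (2) with $\tau=\|y-A\hat x\|_*$. The theorems apply to it when this $\tau$ meets their noise conditions. We do not claim that the choice $\epsilon=\|w\|_2$ in [1] does so. Some noise condition is necessary, since pure noise produces lines whenever $\tau<\|w\|_*$.

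**Remark 11:** The results concern the gridless problem, and we have not extended them to a fixed frequency grid. The constants are not optimized. Inside an unresolved cluster, we make no claim about individual lines.

## VII. CONCLUSION

When the penalty dominates the noise, the failure of $\ell_1$ regularization to resolve close lines is a local failure. Each line contributes leakage proportional to the square root of its amplitude, with a floor at the penalty level, and inversely proportional to distance. Where the total is small there are no false alarms. Under the hypotheses of Theorem 6, a line that receives little leakage is recovered with the error of a lone line.

## VIII. APPENDIX

### A. Proof of Lemma 2

For $R\in\mathcal P$, put $R_+=zR'/d$ and $R_-=R-R_+$. We use the classical inequality [14]
$$|R_-|+|R_+|\le\|R\|\quad\text{on the circle}.$$
It holds because, for $|\xi|=1$,
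$$R_-(z)+\xi R_+(z)=\sum_{v^d=\xi}d^{-2}|1+v+\dots+v^{d-1}|^2R(vz)$$
is a convex combination of values of $R$. Define $F\star R=FR_-+\overline FR_+$. Then $|F\star R|\le|F|\,\|R\|$ and $1\star R=R$.

*Step 1: correcting the degree.* Write $p(z)=(1-r^2)/|1-rz|^2$ and $g_r=p*g$. Let $F$ be analytic on the closed disc, and let $g=\operatorname{Re}F$ on the circle. We construct a linear map $T_F:\mathcal P\to\mathcal P$ such that, for every real constant $t$,
$$|T_FR-F_r\star R|\le\tfrac1{60}\|R\|\,(|g-t|)_r. \tag{12}$$

Define
$$\kappa(z)=\frac{rz}{d(1-rz)^2},\qquad G(z)=p(z)\frac{1-(rz)^N}{1-r^{2N}}.$$
The kernel $\kappa$ has Fourier coefficients $(k/d)r^k$ for $k\ge0$, and none at negative indices. Also $|\kappa|=\eta p$, where $\eta=r/(d(1-r^2))\le1/1440$.

The kernel $G$ satisfies $|G|\le2p$. Expanding geometric series shows that it has no frequencies above $d$, and that its coefficient at $-l$ is $r^l$ for $l\ge1$. Set
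$$E(R)=G*\big(g\,(\kappa*R)-\kappa*(gR)\big).$$
This is unchanged if $g$ is replaced by $g-t$. Since $p*p\le2p$,
$$|E(R)|\le6\eta\|R\|\,(|g-t|)_r.$$

For $l\ge1$, the coefficient of $E(R)$ at $-l$ is
$$\sum_{k=0}^d r^{l+k}\,\hat g(-l-k)\,(k/d)\,\hat R(k).$$
This is half the corresponding coefficient of $\overline{F_r}R_+$. Hence $\mathcal B(R)=\overline{F_r}R_+-2E(R)$ belongs to $\mathcal P$. Put $T_FR=\mathcal B(R)+\mathcal B(R^\sharp)^\sharp$. Since $(R^\sharp)_+=(R_-)^\sharp$, inequality (12) follows with constant $24\eta\le1/60$.

*Step 2: joining the polynomials.* Let $\Psi=1-\Phi$. Both functions are analytic on the closed disc, and $|\Phi|^2\le\operatorname{Re}\Phi$ and $|\Psi|^2\le\operatorname{Re}\Psi$. Expanding $1-(1-\Psi)^4$ gives
$$|\operatorname{Re}\Phi^4|\le\operatorname{Re}\Phi,\qquad|1-\operatorname{Re}\Phi^4|\le15\operatorname{Re}\Psi.$$
The same inequalities hold with $\Phi$ and $\Psi$ interchanged.

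Define $P=T_{\Psi^4}R_0+T_{\Phi^4}R_1$. Applying (12) with $t=0$ and $t=1$ yields
$$|P-\psi^4\star R_0-\varphi^4\star R_1|\le\tfrac12\min\{\rho,1-\rho\}\le\rho(1-\rho).$$
By (6),
$$|P|\le(1-\rho)^2+\rho^2\|R_1\|+\rho(1-\rho)\le1-(1-\|R_1\|)\rho.$$
Finally, $|P-R_0|\le|1-\psi^4|+|\varphi|^4+\rho\le6|\varphi|$. The bound on $|P-R_1|$ is symmetric. ∎

### B. Proof of Lemma 3 (Main Lemma)

For $H=\alpha+\beta z^d$ with $|\alpha|+|\beta|\le1/4$, apply Lemma 2 to $R_0=Q$ and $R_1=U+H$. Write
$$E=P-U-H,\qquad D=Q-P=V-H-E.$$
By (6) and (7),
$$|P|\le1-\rho/4,\qquad|D(z_j)|\le6/b_j,\qquad\int W_\zeta|E|^2\le36\delta. \tag{13}$$

For part b), we choose $H$ so that $D(\zeta)=D^\sharp(\zeta)=0$. These equations say that $(\alpha,\beta)$ is a fixed point of the continuous map
$$(\alpha,\beta)\mapsto\Big(V(\zeta)-\beta\zeta^d-E(\zeta),\ \ \overline{V^\sharp(\zeta)}-\alpha\bar\zeta^d-\overline{E^\sharp(\zeta)}\Big).$$
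The Poisson formula and (13) give $|E(\zeta)|,|E^\sharp(\zeta)|\le6\sqrt\delta$. The image therefore has $\ell_1$ norm at most $1/8+e^{-720}/4+12\sqrt\delta$, which is at most $1/4$ for small $\delta$. Brouwer's theorem supplies the fixed point.

For $\zeta\ne0$, the polynomial $D$ now vanishes at $\zeta$ and $1/\bar\zeta$. Thus
$$F=W_\zeta D=\frac{(1-|\zeta|^2)zD}{(z-\zeta)(1-\bar\zeta z)}$$
belongs to $\mathcal P$, and its coefficients of $1$ and $z^d$ vanish. This also holds for $\zeta=0$, where $F=D$. In particular $\int F\overline H=0$, so (5) and (13) give
$$\operatorname{Re}\sum hF=\tau N\operatorname{Re}\int W_\zeta D\,\overline{(V-H)}\ge\tau N\Big(\tfrac12\int W_\zeta|V-H|^2-18\delta\Big).$$

On the other hand, optimality gives $\operatorname{Re}(\hat xD)=|\hat x|-\operatorname{Re}(\hat xP)\ge\rho|\hat x|/4$. Together with (7) and (13), this yields
$$\operatorname{Re}\sum hF\le6\tau N\delta-\tfrac14\sum|\hat x|W_\zeta\rho.$$
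Since also $\sum|x|W_\zeta\rho\le\tau N\delta$, we obtain (8).

For part a), take $\zeta=0$, $H=0$ and $F=D$ in the last two displays. No fixed point or smallness assumption is needed. ∎

### C. Proof of Lemma 4

Each of $g=W_\zeta$, $g=\rho$ and $g=1-\rho$ satisfies
$$g(e^{i\theta'})\le(1+N|\theta-\theta'|)^2g(e^{i\theta}). \tag{14}$$
For $W_\zeta$, this follows from $|z-\zeta|\ge1/N$. The other two functions are positive combinations of such kernels. Since $K(\theta)\le CN(1+N|\theta|)^{-6}$, it follows that
$$K*W_\zeta\le CW_\zeta,\qquad K*(W_\zeta\rho)\le CW_\zeta\rho. \tag{15}$$

Let $Y$ be $V$ or $V^\sharp$. By (5), applied to $F$ or $F^\sharp$,
$$\Big|\int F\overline Y\Big|\le\frac1{\tau N}\sum|h||F|\qquad(F\in\mathcal P). \tag{16}$$

Let $f$ be analytic on the closed disc, with $|f|\le W_\zeta$ on the circle. Put $\Theta=\varphi^2(3-2\varphi)$. Then $|\Theta|\le5\rho$, and $|1-\Theta|=|\psi^2(1+2\varphi)|\le3(1-\rho)$. The function $Z=K*(f\Theta)$ belongs to $\mathcal P$, and $|Z|\le CW_\zeta\rho$ by (15). Therefore
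$$\Big|\int f\,\overline{K*Y}\Big|\le\int|f||1-\Theta||K*Y|+\Big|\int Z\overline Y\Big|\le C\delta. \tag{17}$$
The first term is bounded using $\|Y\|\le2$ and (7), and the second using (16) and (8).

Taking $f=(1-|\zeta|^2)z/(1-\bar\zeta z)^2$ gives the derivative bounds. Taking $\zeta=0$ and $f=1$ gives the bounds at zero.

The degree of $K$ is less than $d$, so $K*H=\alpha$ and $K*H^\sharp=\bar\beta$. By Jensen's inequality, (15) and (8),
$$|Y_1(\zeta)-\alpha|^2+|Y_2(\zeta)-\bar\beta|^2\le C\int W_\zeta|V-H|^2\le C\delta.$$
Also $\mu(\zeta)\le2(|\alpha|+|\beta|)+C\sqrt\delta$ by (8). This proves (9). ∎

### D. Proof of Theorem 6

By modulation, assume that $\lambda_j=0$. Form $S$ and $\delta$ from the *other* lines only, and consider real $\zeta\in[0,r]$. Write
$$\langle\theta\rangle=1+N|\theta|,\qquad\delta^+(\zeta)=\delta(\zeta)+\frac1{N(1-\zeta)}.$$

Every other line satisfies $|\lambda_i|\ge b_i/(N\Gamma_j)\ge2s$. Consequently $|\gamma|\le C\Gamma_j$, and $|\psi|\le|S(re^{i\theta})|\le C\Gamma_j$ on $I$. For small $\Gamma_j$, this and (14) give
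$$\rho\ge\tfrac12\ \text{on }I,\qquad\rho\ge\tfrac12\langle\theta\rangle^{-2},\qquad|\psi|\le C\sqrt{\Gamma_j}\,\langle\theta\rangle. \tag{18}$$

*Step 1: local interpolation.* For $F\in\mathcal P$, write $f(\theta)=e^{-id_0\theta}F(e^{i\theta})$ and define
$$\Pi F=e^{id_0\theta}J(\theta)\big(f(0)+f'(0)\sin\theta\big)\in\mathcal P.$$
If $|F|\le M\langle\theta\rangle^2$, then
$$|\Pi F|\le CM\langle\theta\rangle^{-5},\qquad|F-\Pi F|\le C\omega\big(|F|+M\langle\theta\rangle^{-5}\big). \tag{19}$$
Indeed, $Jf$ has degree at most $2N$ and is bounded by $CM$. Bernstein's inequality then gives $|f^{(k)}|\le CMN^k$ for $k\le2$ on $N|\theta|\le1$, where $J\ge c$. Both bounds follow, since $F-\Pi F$ has a double zero at $\theta=0$.

*Step 2: adding a peak.* Let $P$ be given by Lemma 2, with $R_0=Q$ and $\|R_1\|\le\varepsilon\le1/2$. Put
$$P^\circ=P-\Pi P+\frac{\bar x_j}{|x_j|}e^{id_0\theta}J.$$
Then $x_jP^\circ(1)=|x_j|$ and $|P^\circ-P|\le C\langle\theta\rangle^{-5}$. We claim that, for a small absolute $\varepsilon$ and small $\Gamma_j$,
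$$|P^\circ|\le1-c\rho\omega. \tag{20}$$

Choose an absolute constant $A_0$ so large that, by (18),
$$|P^\circ|\le1-\rho/2+C\langle\theta\rangle^{-5}\le1-\rho/4\qquad\text{for }N|\theta|\ge A_0.$$
By (18) we also have $|P|\le M\langle\theta\rangle$, with $M=\varepsilon+C\sqrt{\Gamma_j}$. For $N|\theta|\le A_0$, (19) gives $|P^\circ|\le J+C(1+A_0)M\omega$. Since $1-J\ge c\omega$, this proves (20) for small $M$.

*Step 3: repeating the estimates.* Assume that $\|U\|\le\varepsilon/2$. Repeat the proof of Lemma 3 with $P^\circ$ in place of $P$. Use the ball $|\alpha|+|\beta|\le\varepsilon/2$ and the hypotheses $\mu(\zeta)\le\varepsilon/4$ and $\delta^+\le c$. The three bounds in (13) change as follows.

- The first is replaced by (20).
- At the other lines, $|D(z_i)|\le C/b_i$, because $N|\lambda_i|\ge b_i$. At line $j$, $\operatorname{Re}(x_jD(1))\le0$, so this line adds no positive term.
- The third becomes $\int W_\zeta|E|^2\le C\delta^+$, because $\int W_\zeta\langle\theta\rangle^{-10}\le C/(N(1-\zeta))$.

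Since $\omega(0)=0$, we obtain $\int|V|^2\le C\delta^+(0)$ and, under the stated hypotheses,
$$\frac1{\tau N}\sum|h|W_\zeta\rho\omega+\int W_\zeta|V-H|^2\le C\delta^+(\zeta). \tag{21}$$

Lemma 4 also holds with $\delta^+$ in place of $\delta$. Only the last term of (17) needs a new argument. Apply (19) to $Z$, with $M=CW_\zeta(1)$. By (14) and (18),
$$|Z-\Pi Z|\le CW_\zeta\rho\omega,\qquad\int|\Pi Z|\le CW_\zeta(1)/N\le C\delta^+.$$
Bound the contribution of $Z-\Pi Z$ by (16) and (21), and that of $\Pi Z$ by $\|Y\|\le2$.

Let $t_1=1-A_1/N$, where $A_1\ge1440$ and $N\ge A_1$. On $[0,t_1]$, both $\delta^+(t)$ and $\int_0^{t_1}\delta^+(t)\,dt/(1-t)$ are at most $C(\Gamma_j+1/A_1)$. Fix $A_1$ large and then require $\Gamma_j$ to be small, with $\Gamma_j\le1/(2A_1)$. The continuity argument of Theorem 5 now gives $\mu<\varepsilon/4$ on $[0,t_1]$. Thus (21) holds throughout this interval.

*Step 4: conclusion.* Take $\zeta=1-s\in[0,t_1]$. Then $W_\zeta\ge1/(4s)$ on $I$, and
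$$Ns\,\delta^+(\zeta)\le1+Cs^2\sum_{i\ne j}\frac{b_i}{|\lambda_i|^2}\le1+C(Ns\Gamma_j)^2\le C.$$
Hence (18) and (21) give $\sum_I\omega|h|\le C\tau$, which bounds the first term in the theorem.

Taking instead $\zeta=t_1$, where $W_\zeta\ge cN\langle\theta\rangle^{-2}$, gives $\sum_{I^c}\langle\theta\rangle^{-4}|h|\le C\tau$. For any $F\in\mathcal P$ with $\|F\|\le1$, these bounds, (19) and (5) imply
$$\Big|\sum_IhF\Big|\le\sum_I|h||F-\Pi F|+\Big|\sum h\,\Pi F\Big|+\sum_{I^c}|h||\Pi F|\le C\tau.$$
The choice $F=1$ bounds the second term in the theorem and gives $\sum_I|\hat x|\ge|x_j|-C\tau$. The choice $F=Q$ gives $\sum_I|\hat x|\le|x_j|+C\tau$. ∎

### E. Proof of Theorem 7

The bounds on $B$ follow from $\sum_{|j|<n}\sqrt{\log(4n/(|j|+1))}\le Cn$.

*Step 1: the total mass.* Let $\Delta=\|\hat x\|_1-m_0$. By (3), $\operatorname{Re}\sum xQ\le m_0$. Optimality and (5), with $Q=U+V$, then give
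$$\Delta\le-\operatorname{Re}\sum hQ\le-\operatorname{Re}\sum hU.$$

Apply Lemma 2 with $\zeta=0$, $R_0=1$ and $R_1=2U$. Then $\|P\|\le1$ and $\operatorname{Re}\sum xP\ge m_0-6\tau B$. Hence $-\operatorname{Re}\sum hP\le\Delta+6\tau B$. Moreover, (5), (7) and Lemma 3a) give $|\sum h(P-2U)|\le C\tau B$. Thus $2\Delta\le\Delta+C\tau B$, and
$$\|\hat x\|_1\le m_0+C\tau nb. \tag{22}$$

*Step 2: a test polynomial.* Let $M=\lceil A_2N/(nb)\rceil$, where $A_2\ge1$ will be a large absolute constant. For $b$ sufficiently large relative to $A_2$, we have $3M\le d$. Put
$$\xi=1-\frac1M\sum_{l=1}^Mz^l,\qquad F=1+\xi+2\xi^2-4\xi^3,\qquad R=\tfrac12(F+F^\sharp).$$
As a polynomial in $\xi$, $F$ vanishes at $\xi=1$. Therefore $|F|\le C|1-\xi|$ and $\int|R|^2\le C/M$.

Let $e_1=(M+1)/2$ and $e_2=(M+1)(2M+1)/6$, so that $e_2\le\frac43e_1^2$. Taylor expansion gives
$$F(e^{i\theta})=1-ie_1\theta+(e_2/2-2e_1^2)\theta^2+O(M^3|\theta|^3).$$
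Thus $|F|^2=1+(e_2-3e_1^2)\theta^2+O(M^3|\theta|^3)$. It follows that $|R|\le|F|\le1$ for $|\theta|\le c_0/M$, with $c_0>0$ absolute.

At the points $t_j$ we have $R=\operatorname{Re}F$. At the points $\pm\vartheta_m$ we have $R=i\operatorname{Im}F$. Since $\sum_m\vartheta_m=\pi n^2/d$,
$$\operatorname{Re}\sum xR\ge m_0+\frac{2\pi ue_1n^2}d-Cun\Big(\frac{Mn}N\Big)^2\ge m_0+\pi A_2\tau nb-CA_2^2\tau n. \tag{23}$$

Suppose that $\hat x$ is supported in $|\theta|\le c_0/M$. Then (5), Lemma 3a) and (22) give
$$\operatorname{Re}\sum xR\le\|\hat x\|_1+\tau N\Big(\int|R|^2\int|V|^2\Big)^{1/2}\le m_0+C\tau nb,$$
with $C$ independent of $A_2$. This contradicts (23) if $A_2$, and then $b$, are sufficiently large.

Hence $\hat x$ has a line with $|\theta|>c_0/M\ge c_0nb/(2A_2N)$. All true lines are within $2\pi n/d$ of zero. For large $b$, this line is therefore at distance at least $cB/N$ from $\Lambda$. ∎
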